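# Constrained min-max predictive control: the limits of the polynomial-time approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alamo, Muñoz de la Peña, Limon and Camacho made min-max predictive control tractable through four modifications of the cost. Each overestimates the worst case by at most σε², where ε bounds the disturbance and σ solves an LMI problem. This paper determines the factor by which each σ can be reduced in polynomial time, uniformly over plants of arbitrary order. If P ≠ NP, the best factor is exactly 1 − 2/π for the diagonal and concave modifications, 1 − 2^(−Θ(L)) for the band modification of width L, and exactly 1 for the min-cut modification. If NP ⊄ P/poly, the lower bounds for min-cut and for sufficiently wide bands also apply to the excess predicted worst-case cost of every controller with polynomial memory and on-line time, however much is computed off-line. Key words: Predictive control, Min-max, Computational complexity, Semidefinite relaxation.**

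## I. Introduction

A min-max predictive controller must maximize a convex quadratic function over a hypercube of disturbances. In [3] the Hessian of this function is replaced by a diagonal, negative semidefinite, elementwise nonnegative or band matrix. The maximization then takes polynomial time. The resulting error is at most σε², independently of the state, and the stability proof of [3] rests on this independence. Other tractable bounds appear in [12], [4].

How much of this error is unavoidable? The closest results concern the homogeneous problem. Its semidefinite relaxation is accurate within a factor π/2 [13], and any better factor is NP-hard [5]. The first result is multiplicative, so it gives an error bound that grows with the state. The second implies only that a fraction 1 − 2/π ≈ 0.36 of each σ must remain.

This paper closes the gap between that fraction and 1. Assuming P ≠ NP, the answer depends on the modification:

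| Modified Hessian | Smallest attainable fraction of σ |
|---|---|
| Diagonal | 1 − 2/π |
| Negative semidefinite | 1 − 2/π |
| Band of width L | 1 − 2^(−Θ(L)) |
| Nonnegative (min-cut) | 1 |

In the first two rows the contribution is the upper bound, an additive form of the π/2 theorem that holds for every linear term. In the third row it is both bounds, and in the fourth it is the lower bound. The lower bounds use plants of growing order. They concern the predicted cost, not the set to which the closed loop actually converges.

Section II recalls the modifications, and Section III gives the improved functionals. Section IV constructs the hard plants. Section V derives the limits for functionals and for arbitrary controllers. The longer proofs are in the appendix.

## II. Min-max MPC and its four modifications

The plant and the cost are

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad u_k=Kx_k+v_k,\qquad \|w_k\|_\infty\le\varepsilon,$$

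$$V_N(x,\mathbf v,\mathbf w)=\sum_{j=0}^{N-1}\left(x_j^\top Qx_j+u_j^\top Ru_j\right)+x_N^\top Px_N,$$

with $v_j=0$ for $j\ge N_c$. A sequence $\mathbf v$ is feasible if the polytopic constraints $x_j\in X$, $u_j\in U$, $x_N\in\Omega\subseteq X$ hold for all disturbances. With $A_K=A+BK$, the assumptions of [3] are:

- **C1**: $A_Kx+Dw\in\Omega$ whenever $x\in\Omega$ and $\|w\|_\infty\le\varepsilon$.
- **C2**: $K\Omega\subseteq U$.
- **C3**: $P-A_K^\top PA_K>Q+K^\top RK$.

After rescaling $D$ we take $\varepsilon=1$. The max function is then

$$V_N^*(x,\mathbf v)=V_N(x,\mathbf v,0)+\phi(q(x,\mathbf v)),\qquad \phi(q)=\max_{\mathbf w\in\{\pm1\}^n}\left(\mathbf w^\top M\mathbf w+q^\top\mathbf w\right),$$

where $M\ge0$ and $q(x,\mathbf v)$ is linear. Its minimum over feasible $\mathbf v$ is $J_N^*(x)$. A substitute $\tilde V_N^*$ must satisfy:

- **C4**: $V_N^*\le\tilde V_N^*\le V_N^*+\sigma$.

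Under C1–C4, minimizing $\tilde V_N^*$ makes the state ultimately bounded [3, Theorem 1]. By C4, the minimizer also satisfies $V_N^*(x,\mathbf v)\le J_N^*(x)+\sigma$.

A matrix is $L$-band if its entries vanish for $|i-j|\ge L$. With $T$ ranging over diagonal matrices, the values of σ in [3] are

$$\begin{aligned}
\sigma_L&=\min\{\operatorname{tr}T:\ 0\le G\le T,\ M-G\text{ is }L\text{-band}\},\\
\sigma_+&=\min\{\operatorname{tr}T:\ 0\le G\le T,\ (M-G)_{ij}\ge0\text{ for }i\ne j\},\\
\sigma_-&=\min\{\operatorname{tr}T:\ M\le T\}.
\end{aligned}$$

In the first two lines, the matrix $F$ of [3] is $T-G$. The diagonal modification is the case $L=1$, and $\sigma_-$ belongs to the negative semidefinite one. Note that $\sigma_L$ and $\sigma_+$ do not depend on the diagonal of $M$, and that $\sigma_L,\sigma_+\le\sigma_1\le\sigma_-$.

*Definition 1:* Let $\bullet$ be one of the subscripts $L,+,-$. A factor κ is *attainable* for $\sigma_\bullet$ if a polynomial-time algorithm does the following. Given rational data satisfying C1–C3, the horizon in unary, a feasible pair $(x,\mathbf v)$ and a tolerance $\tau>0$, it returns a number between $V_N^*(x,\mathbf v)$ and $V_N^*(x,\mathbf v)+\kappa\sigma_\bullet+\tau$. The infimum of the attainable factors is $\kappa_\bullet$.

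In these terms, [3] shows that $\kappa_\bullet\le1$ in every case.

## III. Tighter approximations of the max function

Consider the usual semidefinite relaxation

$$\phi_{\rm s}(q)=\max\{\operatorname{tr}(MY)+q^\top\mu:\ Y\ge\mu\mu^\top,\ Y_{ii}=1\}.$$

To bound its error uniformly in $q$, we use the mean-preserving threshold rounding of [15] and the Gaussian projection argument of [17]. The following inequality handles unequal thresholds without loss.

*Lemma 1:* Let $a=\sqrt{2/\pi}$. For real $t$, put

$$\mu=a\int_0^te^{-z^2/2}dz,\qquad s=\sqrt{1-\mu^2},\qquad d=ae^{-t^2/2}.$$

Then $0\le s-ad\le1-a^2$.

*Proof:* For a standard Gaussian ζ, the variable $\operatorname{sign}(\zeta+t)$ has mean μ, standard deviation $s$ and covariance $d$ with ζ. Hence $d\le s$, which gives the first inequality.

For the second, take $t\ge0$ and $h=1-e^{-t^2/2}$. We must show that $\psi=\mu^2+(1-a^2h)^2-1$ is nonnegative. With $\chi=\mu/a-t(1-a^2h)$,

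$$\psi'=2a^2e^{-t^2/2}\chi,\qquad e^{t^2/2}\chi'=a^2t^2-(1-a^2)(e^{t^2/2}-1).$$

The last expression is concave in $t^2$. It vanishes at zero with slope $(3a^2-1)/2>0$ and tends to $-\infty$. So χ first increases and then decreases. Since $\chi(0)=0$ and $\chi\to-\infty$, ψ also first increases and then decreases. Finally, $\psi(0)=0$ and $\psi(\infty)=(1-a^2)^2>0$. ■

*Property 1:* For every $q$, $\ \phi(q)\le\phi_{\rm s}(q)\le\phi(q)+(1-2/\pi)\sigma_1$.

*Proof:* The first inequality is clear. Let $(Y,\mu)$ be optimal, and let $G,T$ attain $\sigma_1$. Choose $t_i,s_i,d_i$ corresponding to $\mu_i$ as in Lemma 1, allowing $t_i=\pm\infty$. Write $Y_{ij}-\mu_i\mu_j=s_is_jC_{ij}$ with $C$ a correlation matrix.

Draw $\zeta\sim\mathcal N(0,C)$ and set $w_i=\operatorname{sign}(\zeta_i+t_i)$, so that $\mathbb E\mathbf w=\mu$. The residual $w_i-\mu_i-d_i\zeta_i$ is a function of $\zeta_i$ that is uncorrelated with $\zeta_i$. It is therefore uncorrelated with every $\zeta_j$. Thus $\operatorname{Cov}\mathbf w\ge(d_id_jC_{ij})$ as matrices.

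Let $H$ be the entrywise product of $G$ and $C$. The Schur product theorem gives $0\le H\le T$. The rounding preserves the mean of the linear term and the contribution of the diagonal matrix $M-G$. Hence

$$\phi_{\rm s}(q)-\phi(q)\le s^\top Hs-d^\top Hd=\frac{(s-ad)^\top H(s-ad)-(as-d)^\top H(as-d)}{1-a^2}.$$

This is at most $\sum_iT_{ii}(s_i-ad_i)^2/(1-a^2)$, which Lemma 1 bounds by $(1-a^2)\sigma_1$. ■

To improve on $\sigma_L$, a rounding must preserve the whole band part of the cost, which may be arbitrarily large. For this we add local marginals to the relaxation.

Index the entries of $\mathbf w$ by $1,\dots,n$, and represent $\mathbf w$ by a path in a layered graph. The nodes of layer $t$ are the values of $(w_{t-L+1},\dots,w_t)$, omitting indices below 1. Links join compatible nodes of consecutive layers. Layers $0$ and $n+1$ consist of a source and a sink.

For a path and nodes $a,b,c$, not necessarily distinct, let $p_{abc}$ be 1 if the path visits all three and 0 otherwise. Let $\mathcal P$ be the set of nonnegative vectors in the affine hull of these path vectors for which the matrix $p_{ab}:=p_{abb}$ is positive semidefinite. The objective $\mathbf w^\top M\mathbf w+q^\top\mathbf w$ is linear in $p$. Denote its maximum over $\mathcal P$ by $\phi_L(q)$.

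Each $p_{abc}$ depends on at most $3L$ signs, so the affine hull can be computed from multilinear expansions. The set $\mathcal P$ is bounded and contains a 0/1 polytope of full dimension in this hull. Thus the ellipsoid method evaluates $\phi_L$ to any tolerance in time polynomial in the input length and $2^L$.

*Property 2:* There is an absolute constant $c>0$ such that, for all $L$ and $q$,

$$\phi(q)\le\phi_L(q)\le\phi(q)+(1-c\,2^{-14L})\sigma_L .$$

The proof is in Appendices A and B. Replacing φ by $\phi_{\rm s}$ or $\phi_L$ gives a functional that is convex in $\mathbf v$ and satisfies C4 with the reduced constant. The stability theorem of [3] therefore applies to it.

## IV. A family of hard plants

The *skeleton* of a formula lists the variables of each clause without their signs. We use the following result of Feige and Jozeph [7, Theorems 1 and 5 and their proofs].

There are $s_0<1$ and a polynomial-time reduction from 3SAT to formulas with three distinct variables per clause, with these properties:

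- Satisfiable inputs give satisfiable outputs.
- For an unsatisfiable input, no assignment satisfies more than a fraction $s_0$ of the output clauses.
- The output skeleton depends only on the numbers of variables and clauses of the input.

Let $\Psi_1,\dots,\Psi_m$ be outputs of this reduction with a common skeleton, and let $\Delta=\{\nu\in\mathbb R^m:\nu\ge0,\ \sum_i\nu_i\le1\}$.

*Property 3:* Fix $\delta\le1/8$ and $m$, with $1/\delta$ and $m$ powers of two. Let $\bullet$ be $+$, or any $L\ge c_1\log(m/\delta)$, where $c_1$ is an absolute constant. In polynomial time one can compute the data of a function

$$\Phi(\nu)=\max_{\mathbf w\in\{\pm1\}^n}\left[\mathbf w^\top M_0\mathbf w+(q_0+B_0\nu)^\top\mathbf w\right]+c_*$$

such that, for $\nu\in\Delta$:

1) $M_0$, $B_0$ and a bound on $\|q_0\|_\infty$ depend only on the skeleton, and $\sigma_\bullet(M_0)\le1$.
2) If $\Psi_i$ is satisfiable, then $\Phi(\nu)\ge1-\delta-2\nu_i$.
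3) If $\nu_i=1$ for every satisfiable $\Psi_i$, then $\Phi(\nu)\le\delta$.

This is proved in Appendix C. The next lemma stores the skeleton in the plant, the formulas in the measured state, and ν in the control.

*Lemma 2:* From the skeleton one can construct in polynomial time a problem satisfying C1–C3, with $\sigma_\bullet\le1$, one disturbance, $m$ inputs, poles at $0$ and $1/2$, $N=n$ and $N_c=1$. From the formulas one can compute a state $x$ and a number $C_*$ with the following property. The feasible corrections at $x$ are $v_0=\nu-\bar\nu$ for $\nu\in\Delta$, where $\bar\nu_i=1/(m+1)$, and

$$C_*+\Phi(\nu)\le V_N^*(x,\mathbf v)\le C_*+\Phi(\nu)+\delta. \tag{1}$$

*Proof:* Let $x=(x',x'')\in\mathbb R^{2n}$, $K=0$ and $U=\Delta-\bar\nu$. Let $Z$ be the shift $(Zz)_i=z_{i+1}$, $(Zz)_n=0$. The plant is

$$x'_{k+1}=\tfrac12x'_k+2^{n-1}B_0u_k,\qquad x''_{k+1}=Zx''_k+e_nw_k.$$

Start at $x'_0=2^n(q_0+B_0\bar\nu)$ and $x''_0=0$. Then $x'_N=q_0+B_0\nu$ and $x''_N=\mathbf w$.

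Take $X=\Omega=\{\|x'\|_\infty\le\rho,\ \|x''\|_\infty\le1\}$. Here ρ bounds $\|x_0'\|_\infty$ for all formulas and $\|2^nB_0u\|_\infty$ for all $u\in U$. Then C1 and C2 hold, and every $v_0\in U$ is feasible.

Put $Q=\theta I$, $R=\theta I$ and

$$x^\top Px=4\theta\|x'\|^2+x'^\top x''+x''^\top\big(M_0+\lambda\operatorname{diag}(1,\dots,n)\big)x''.$$

Choose $\theta>0$ so small that $V_N(x,\mathbf v,0)\le\delta$ for all these states and controls. The quadratic form of $P-A^\top PA-Q$ is $2\theta\|x'\|^2+\lambda\|x''\|^2$ plus terms that contain $x''$ and do not depend on λ. For large λ it is positive definite. This gives C3, and $P>0$ follows because $A$ is stable. Polynomially many bits suffice for ρ, θ and λ.

Finally, $M-M_0$ is diagonal and $q(x,\mathbf v)=q_0+B_0\nu$. So $\sigma_\bullet\le1$, and (1) holds with $C_*=\operatorname{tr}(M-M_0)-c_*$. ■

## V. Limits of polynomial-time min-max predictive control

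*Theorem 1:* Suppose that P ≠ NP. Then:

1) $\kappa_1=\kappa_-=1-2/\pi$.
2) $\kappa_+=1$.
3) There are absolute constants $c_2,c_3>0$ such that $2^{-c_2L}\le1-\kappa_L\le2^{-c_3L}$ for all $L\ge1$.

*Proof:* The upper bounds on the factors follow from Properties 1 and 2 and from [3].

By [5, Theorem 1.3], it is NP-hard to approximate $\phi(0)$, for $M\ge0$, within any constant factor smaller than π/2. Since $\phi(0)\ge\operatorname{tr}M$, we may add a negligible multiple of the identity and assume $M>0$. Every such $M$ arises from $N=1$, $A=B=K=0$, $D=I$ and $P=M$, with $Q$ small and $X=\Omega$ the unit hypercube. In that problem $V_N^*(0,0)=\phi(0)$.

By semidefinite duality and [13], $\sigma_-=\phi_{\rm s}(0)\le(\pi/2)\phi(0)$. A factor κ attainable for $\sigma_-$ thus approximates $\phi(0)$ within $1+\kappa\pi/2$, up to the tolerance. Therefore $\kappa_-\ge1-2/\pi$. Since $\kappa_-\le\kappa_1\le\kappa_L$, this proves 1), and also $1-\kappa_L\le2/\pi$ for all $L$.

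Now apply Lemma 2 with $m=1$ and $\nu=0$. If $\Psi_1$ is satisfiable, then $V_N^*\ge C_*+1-\delta$. Otherwise $V_N^*\le C_*+2\delta$. As $\sigma_\bullet\le1$, an attainable factor below $1-3\delta$ would decide 3SAT.

For $\sigma_+$ the number δ is arbitrarily small, which proves 2). For large $L$ we may take $\delta=2^{-\Omega(L)}$. The finitely many remaining widths are covered by $1-\kappa_L\le2/\pi$. ■

A controller need not evaluate the cost. It may also rely on extensive off-line work, as explicit controllers do. Neither freedom removes the last two lower bounds.

Say that a design has *polynomial on-line resources* if, for every problem and every bit length of the state, a Boolean circuit maps feasible states to feasible sequences $\mathbf v(x)$. The size of the circuit must be polynomial in that bit length and in the size of the problem. The effort spent on finding the circuit is unrestricted.

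*Theorem 2:* Suppose that NP ⊄ P/poly. There are absolute constants $c_4,L_0>0$ such that no design with polynomial on-line resources guarantees

$$V_N^*(x,\mathbf v(x))\le J_N^*(x)+\kappa\sigma_\bullet \tag{2}$$

in either of these cases:

1) $\bullet=+$ and $\kappa<1$ is fixed.
2) $\bullet=L\ge L_0$ is fixed and $\kappa=1-2^{-c_4L}$.

This holds even for problems satisfying C1–C3 with one disturbance, $N_c=1$, poles at $0$ and $1/2$, and a number of inputs depending only on κ.

*Proof:* Choose δ with $\kappa\le1-5\delta$ such that Property 3 applies with $m=2/\delta$. In the second case this is possible for suitable $c_4$ and $L_0$.

Suppose that exactly one formula $\Psi_i$ is satisfiable. Taking $\nu=e_i$ in (1) gives $J_N^*(x)\le C_*+2\delta$. By (2), the vector ν returned by the controller satisfies

$$1-\delta-2\nu_i\le2\delta+1-5\delta.$$

Hence $\nu_i\ge\delta$, and $\nu_i$ is among the $m/2$ largest entries of ν. The controller thus discards half of the formulas while keeping the satisfiable one.

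Now take a 3SAT formula with exactly one solution. Maintain a list of $m/2$ distinct prefixes of assignments, one of which is correct. Initially it contains all prefixes of length $\log_2(m/2)$.

Extend each prefix by 0 and by 1, impose each extension by unit clauses, and apply the reduction of [7]. The resulting $m$ formulas share a skeleton, and exactly one is satisfiable. One call to the controller returns the list to size $m/2$. When the assignments are complete, test each of them.

This gives polynomial-size circuits that solve all uniquely satisfiable formulas. By [19], SAT has a randomized polynomial-time reduction to that task. Amplifying and fixing the random bits gives NP ⊆ P/poly. ■

## VI. Conclusions

Unless P = NP, the four guarantees of [3] behave differently. The diagonal and concave guarantees can be reduced by the factor 1 − 2/π and no further. The band guarantee can always be reduced, but only by a fraction that is exponentially small in the width. The min-cut guarantee cannot be reduced by any fixed fraction. Unless NP ⊆ P/poly, the min-cut controller is also optimal in the sense of (2) among all designs with polynomial on-line resources.

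The exact exponent for bands remains open, as does the best factor in (2) for the diagonal modification.

## Appendix

Auxiliary notation is local to each part.

### A. A routing lemma

Flows are signed, div denotes inflow minus outflow, and $\partial S$ is the set of edges with exactly one end in $S$.

*Lemma 3:* Let a connected graph have at most $k$ vertices per layer, edges only between consecutive layers, and capacities $c_e>0$. There is a linear map $\mathcal R$ from zero-sum demands to flows such that $\operatorname{div}\mathcal Rd=d$ and

$$|d(S)|\le c(\partial S)\ \text{ for all }S\quad\Longrightarrow\quad|(\mathcal Rd)_e|\le\beta c_e\ \text{ for all }e,$$

where $1\le\beta=O(k^2)$.

Taking inner products with unit vectors extends the statement to vector-valued demands with Euclidean norms. The tree embeddings of [11] would give $\beta=k^{O(k^3)}$, which is too large for Property 2. The proof below combines the length–capacity duality of [14], the path decompositions of [1] and the distance-scaled partitions of [10].

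*Proof:*

**Reduction to lengths.** Let $b_f$ be the divergence of a unit flow on edge $f$. By the max-flow min-cut theorem, a demand as above equals $\sum_fy_fb_f$ with $|y_f|\le c_f$. It therefore suffices to bound $\max_e\sum_fc_f|(\mathcal Rb_f)_e|/c_e$.

By the minimax theorem, it is enough to bound each strictly positive weighted average over $e$, with $\mathcal R$ depending on the weights. Write the weights as $c_e\ell_e$, and put $\|y\|_\ell=\sum_e\ell_e|y_e|$. Let dist be the shortest-path metric of the lengths $\ell_e$. We construct unit flows $\psi(v)$ from a root to each vertex $v$ such that

$$\|\psi(u)-\psi(v)\|_\ell\le O(k^2)\operatorname{dist}(u,v). \tag{3}$$

Then $\mathcal Rd=\sum_vd(v)\psi(v)$ has weighted average at most $O(k^2)\sum_fc_f\ell_f=O(k^2)$.

**Paths.** Let $X_0=\emptyset$. In each component of the complement of $X_{i-1}$, choose a path from its first layer to its last that is shortest within the component. Add these paths to $X_{i-1}$ to form $X_i$. Each path meets every layer of its component, so $X_k$ contains all vertices.

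Put $r_i(v)=\operatorname{dist}(v,X_i)$ for $i\ge1$, and let $r_0$ be ten times the diameter.

**Centers.** There are random maps $z_i$ of the vertex set into itself, with $z_0$ constantly equal to the root, such that for $u\ne v$

$$\operatorname{dist}(v,z_i(v))\le\frac{r_i(v)}{10},\qquad \Pr[z_i(u)\ne z_i(v)]\le\frac{O(k)\operatorname{dist}(u,v)}{r_i(v)+\operatorname{dist}(u,v)}. \tag{4}$$

Indeed, the graph has treewidth below $2k$, so it has no $K_{2k+1}$ minor. By [2, Theorem 3], for each integer $j$ it has a random partition into sets of diameter at most $2^j$ that separates $u,v$ with probability $O(k)\operatorname{dist}(u,v)/2^j$.

Draw θ uniformly from $[0,1)$, independently of these partitions. For $i\ge1$, let $z_i(v)$ be the first vertex, in a fixed order, of the set containing $v$ at scale $j=\lfloor\log_2(r_i(v)/10)-\theta\rfloor$. If $r_i(v)=0$, put $z_i(v)=v$.

When $\operatorname{dist}(u,v)\le r_i(v)/2$, the scales of $u$ and $v$ differ with probability $O(\operatorname{dist}(u,v)/r_i(v))$, and (4) follows. Otherwise the probability bound is trivial.

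**Legs.** Call $(y,z)$ *near at level $i$* if $r=r_{i-1}(y)>0$, $\operatorname{dist}(y,z)\le r/3$ and $r_i(z)\le r/3$. Fix for each vertex $z$ a nearest point $\hat z\in X_i$.

The ball of radius $2r/3$ about $y$ lies in one component of the complement of $X_{i-1}$. For a near pair, $\hat y$ and $\hat z$ lie in this ball, and hence on the chosen path of that component. Let $F_i(y,z)$ be the unit flow that goes from $y$ to $\hat y$ by a shortest path, follows the chosen path to $\hat z$, and goes to $z$ by a shortest path. For other pairs, let $F_i(y,z)$ follow a shortest path from $y$ to $z$.

For a near pair, the walk through $\hat y,y,z,\hat z$ along shortest paths stays in the ball. Its length therefore bounds that of the chosen path between $\hat y$ and $\hat z$. So in all cases

$$\|F_i(y,z)\|_\ell\le\operatorname{dist}(y,z)+3r_{i-1}(y). \tag{5}$$

If $(y,z)$ and $(y,z')$ are both near, the walk through $\hat z,z,z',\hat z'$ also stays in the ball. This gives

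$$\|F_i(y,z)-F_i(y,z')\|_\ell\le2r_i(z)+2r_i(z')+\operatorname{dist}(z,z'). \tag{6}$$

**The flows.** Define $\psi(v)=\mathbb E\sum_{i=1}^kF_i(z_{i-1}(v),z_i(v))$. Since $z_k(v)=v$, this is a unit flow from the root to $v$.

Fix $u\ne v$, and put $h=\operatorname{dist}(u,v)$ and $\rho_i=r_i(v)+h$. By (5), the $i$th legs of $u$ and $v$ have norm $O(\rho_{i-1})$. By (4), the event $z_{i-1}(u)\ne z_{i-1}(v)$ contributes $O(kh)$ to the expected norm of their difference.

Outside that event the legs differ only if $z_i(u)\ne z_i(v)$, which has probability $O(kh/\rho_i)$. Their difference then has norm $O(\rho_i)$. If $\rho_i\ge\rho_{i-1}/100$, this follows from (5). If not, their common starting point $y$ has $r_{i-1}(y)\ge0.89\rho_{i-1}$, both pairs are near, and (6) applies.

Summing over $i$ proves (3). ■

### B. Proof of Property 2

The first inequality is clear. Let $p\in\mathcal P$ be optimal, let $G,T$ attain $\sigma=\sigma_L$, and put $k=2^L$.

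Every linear identity valid for paths holds for $p$. In particular, the numbers $\mu_a=p_{aa}$ on nodes and $\mu_{ab}=p_{ab}$ on links form a unit flow. Any three layers also have a joint probability distribution consistent with $p$.

Write $p_{ab}=\langle g_a,g_b\rangle$, and let $g_0$ be the unit vector of the source. The component of $g_a$ orthogonal to $g_0$ is $\bar g_a=g_a-\mu_ag_0$. It vanishes at the source and the sink. For a set $S$ within one layer, put $g(S)=\sum_{a\in S}g_a$, and define $\bar g(S)$ likewise.

The number $\|g(S)-g(S')\|^2$ is the probability of visiting exactly one of $S$ and $S'$. Because any three layers have a joint distribution, these *squared* distances satisfy the triangle inequality.

Delete the nodes and links with $\mu=0$. Split every interior node $a$ into a node arc $a^-\to a^+$. The source has only a $+$ copy and the sink only a $-$ copy. Lemma 3 applies to the resulting graph.

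**A circulation dominated by μ.** Put $\eta=1/(2k\beta)$. Give node arcs capacity η and links capacity $\mu_e/\eta$. Let $h$ be the vector-valued flow equal to $\bar g_a$ on node arcs and zero on links. We check the cut condition for $\operatorname{div}h$.

Given a vertex set $S$, let $S_t^\pm$ be the set of nodes $a$ of layer $t$ with $a^\pm\in S$. Let $t_1<\dots<t_j$ be the interior layers where $S_t^+\ne S_t^-$. If there are none, $(\operatorname{div}h)(S)=0$. Otherwise, with $t_0=0$ and $t_{j+1}=n+1$,

$$(\operatorname{div}h)(S)=\sum_{i=0}^j\left[\bar g(S^+_{t_i})-\bar g(S^-_{t_{i+1}})\right].$$

Let $m_i$ be the μ-mass of the links in $\partial S$ between layers $t_i$ and $t_{i+1}$. By the triangle inequality for squared distances, the $i$th term has norm at most $\sqrt{m_i}\le\eta/2+m_i/(2\eta)$. The total is at most $j\eta+\sum_im_i/\eta$, which does not exceed the capacity of $\partial S$.

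By Lemma 3, the circulation $h'=h-\mathcal R\operatorname{div}h$ satisfies

$$\|h'_a-\bar g_a\|\le\frac1{2k},\qquad\|h'_e\|\le C\mu_e,\qquad C=2k\beta^2. \tag{7}$$

The second bound is obtained on links, and it extends to node arcs by conservation.

**Rounding.** Let ζ be a standard Gaussian vector, and put $s_e=\|h'_e\|\operatorname{sign}\langle h'_e,\zeta\rangle$. Let $\mathcal R'$ be the map of Lemma 3 for the capacities μ, and define

$$\xi=\frac{s-\mathcal R'\operatorname{div}s}{C(1+\beta)}.$$

This is a circulation with $|\xi_e|\le\mu_e$ and $\mathbb E\xi=0$. Since $\mathbb E[s_e\zeta]=\sqrt{2/\pi}\,h'_e$ and $\operatorname{div}h'=0$, linearity gives

$$\mathbb E[\xi_e\zeta]=\alpha h'_e,\qquad\alpha=\frac{\sqrt{2/\pi}}{C(1+\beta)}=\Omega(k^{-7}).$$

The nonnegative unit flow $\mu+\xi$ is a mixture of paths. Draw $\mathbf w$ from this mixture. Its unconditional node probabilities are exactly μ. Hence the expectation of $\mathbf w^\top(M-G)\mathbf w+q^\top\mathbf w$, which is a sum of node weights, equals its relaxed value. The mean of $\mathbf w$ is preserved as well.

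**The loss.** Let $w(a)$ be the last sign of node $a$. Summing over the nodes of layer $t$, put

$$\gamma_t=\sum_aw(a)\bar g_a,\qquad\gamma'_t=\sum_aw(a)h'_a.$$

Then $\|\gamma_t\|\le1$, and $\|\gamma_t-\gamma'_t\|\le1/2$ by (7). Also $\mathbb E[w_t\zeta]=\alpha\gamma'_t$. Bessel's inequality therefore shows that $\operatorname{Cov}\mathbf w$ dominates $\alpha^2$ times the Gram matrix of $\gamma'$.

Define the seminorm $\|\gamma\|_G^2=\sum_{s,t}G_{st}\langle\gamma_s,\gamma_t\rangle$. The relaxed covariance is the Gram matrix of γ, so

$$\phi_L(q)-\phi(q)\le\|\gamma\|_G^2-\alpha^2\|\gamma'\|_G^2.$$

From $G\le T$ we get $\|\gamma\|_G\le\sqrt\sigma$ and $\|\gamma-\gamma'\|_G\le\sqrt\sigma/2$. If $\|\gamma\|_G\le\frac34\sqrt\sigma$, the loss is at most $9\sigma/16$. Otherwise $\|\gamma'\|_G\ge\sqrt\sigma/4$. In both cases the loss is at most $(1-\alpha^2/16)\sigma$. ■

### C. Proof of Property 3

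**A labeling game.** We use smooth parallel repetition [9], with constants $r,J$ chosen below.

A left question $g$ is an $r\times J$ array of independent uniform clauses of the skeleton. A random edge $e=(g,y)$ selects uniformly, in each row, one clause and one of its variables. The right question $y$ is the array in which each selected clause is replaced by the selected variable.

A label α of $g$ consists of an index $i(\alpha)\in\{1,\dots,m\}$ and three bits for each clause. Its projection $\pi_e(\alpha)$ forgets the two unselected bits of each selected clause. The questions and projections depend only on the skeleton.

Call α *valid* at $g$ if its bits satisfy all clauses of $g$ with the signs of $\Psi_{i(\alpha)}$. Call it *cheap* if it is valid and $\Psi_{i(\alpha)}$ is unsatisfiable. The game has three properties.

- **G1**: If $\Psi_i$ is satisfiable, there are valid labels $\alpha_g$ of index $i$ for which $\pi_e(\alpha_g)$ depends only on $y$.
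- **G2**: For any labeling of both sides, the probability that $\alpha_g$ is cheap and projects to the label of $y$ is at most $s=m2^{-c_0r}$, where $c_0>0$ is absolute.
- **G3**: The fibers of $\pi_e$ have size $d=4^r$. Given $g$, two distinct labels have the same projection with probability at most $1/J$.

G1 and G3 follow from the construction. For G2, fix an unsatisfiable index, and condition on the selected cells and on the clauses in all other cells. What remains is the $r$-fold repetition of the clause-versus-variable game, whose single round has value at most $1-(1-s_0)/3$. For games with bounded answer sets and value bounded away from 1, the repeated value is at most $2^{-c_0r}$ [16]. Summing over the indices gives G2.

Give each label the price

$$p_g(\alpha)=2\nu_{i(\alpha)}+2\cdot\mathbf 1[\alpha\text{ is not valid at }g]\in[0,4].$$

Under the hypothesis of item 3), every label that is not cheap has price at least 2.

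In both constructions below, the prices enter only the linear term. Constraints are imposed by subtracting Λ times a quadratic penalty that is zero when they hold and at least 1 otherwise. We take Λ larger than twice a bound on the absolute value of the remaining terms, valid for all prices in $[0,4]$. Every maximizer then satisfies the constraints. This also gives the dependence on the skeleton required in item 1).

**The band case.** Take $J=1$ and $r=O(\log(m/\delta))$ such that $s\le\delta$. A label is then a string of $b=\log_2m+3r$ bits.

For each $g$, take a straight-line program that holds a label $\alpha_g$ in $b$ registers and computes the following signs one after another:

- the constant $o_g=1$;
- for each label α, the sign $\chi_{g,\alpha}$ that is $+1$ exactly when $\alpha_g=\alpha$;
- for each edge $e$ at $g$ and each bit string $z$ of the length of a right label, the sign $h_{e,z}=(-1)^{z\cdot\pi_e(\alpha_g)}$.

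By evaluating disjunctive normal forms, this can be done with three additional registers and the operations constant, copy, NOT and AND.

Introduce one disturbance entry for each register at each step. In 0/1 notation, the relation $z=xy$ has the penalty $3z+xy-2xz-2yz$ of [18]. The other operations, and unchanged registers, have squared linear penalties. Order the entries by $g$ and then by step. The penalty matrix is then $2(b+3)$-band.

The remaining terms of the objective are

$$\mathbb E_{y,z}\big(\mathbb E_{e\mid y}h_{e,z}\big)^2-\mathbb E_g\sum_\alpha p_g(\alpha)\frac{o_g+\chi_{g,\alpha}}2 .$$

Let the first term be $\mathbf w^\top G\mathbf w$, and put $\mathbf w^\top T\mathbf w=\mathbb E_{e,z}h_{e,z}^2$. Jensen's inequality gives $0\le G\le T$, and $\operatorname{tr}T=1$. This proves 1).

When the constraints hold, orthogonality of characters turns the objective into

$$\Pr[\pi_e(\alpha_g)=\pi_{e'}(\alpha_{g'})]-\mathbb E_gp_g(\alpha_g),$$

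where $e=(g,y)$ and $e'=(g',y)$ are independent given $y$. Now G1 gives 2).

For 3), regard $\pi_{e'}(\alpha_{g'})$ as a random label of $y$. By G2, the probability above is at most $s+\Pr[\alpha_g\text{ is not cheap}]$. The expected price is at least the second summand, so $\Phi(\nu)\le s\le\delta$.

**The min-cut case.** The consistency subspace and the decoding follow [8], [5], and monotone codes of bounded influence appear in [6]. The additional observation is that monotonicity can be imposed without increasing $\sigma_+$. The $\ell_1$ norm of the linear Fourier coefficients then becomes a linear term. Charging for this norm lowers the value of unsatisfiable instances from about 2/π, as in [5], to δ.

Let Σ be the set of left labels. The disturbance entries are the values of functions $f_g:\{\pm1\}^\Sigma\to\{\pm1\}$, one function for each $g$. For every pair $z\le z'$ differing in one coordinate, use the penalty

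$$\tfrac14(1+f_g(z))(1-f_g(z')).$$

These penalties force each $f_g$ to be monotone. Subtracting them contributes only nonnegative off-diagonal entries.

Put $a_g(\alpha)=\mathbb E_z[f_g(z)z_\alpha]$, and use the inner product $\langle a,b\rangle=\mathbb E_g\sum_\alpha a_g(\alpha)b_g(\alpha)$. Let $\pi_eb_g$ be the vector of sums of $b_g$ over the fibers of $\pi_e$. Let Π be the orthogonal projection onto the subspace of those $b$ for which $\pi_eb_g$ depends only on $y$. It is rational and computable in polynomial time. The remaining terms of the objective are

$$\|\Pi a\|^2-\mathbb E_g\sum_\alpha\big(\delta+p_g(\alpha)\big)a_g(\alpha). \tag{8}$$

Let the first term be $\mathbf w^\top G\mathbf w$, and put $\mathbf w^\top T\mathbf w=\mathbb E_{g,z}f_g(z)^2$. Bessel's inequality gives $0\le G\le T$, and $\operatorname{tr}T=1$. This proves 1).

For 2), take $f_g(z)=z_{\alpha_g}$ with the labels of G1. Then $\Pi a=a$, and (8) equals $1-\delta-2\nu_i$.

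For 3), let all $f_g$ be monotone. Then $0\le a_g(\alpha)\le1$ and $\|a_g\|_2\le1$. Write $a=a'+a''$, where $a'$ is the part on cheap labels, and put $b=\Pi a'$, so that $\|b\|\le1$. We have

$$\|\Pi a\|^2\le2\|b\|^2+2\,\mathbb E_g\|a''_g\|_1 .$$

The prices cover the last term, so (8) is at most $2\|b\|^2-\delta\,\mathbb E_g\|a'_g\|_1$.

Let $\theta=\delta/2$. Let $\mathcal U$ be the set of questions $g$ that have a cheap label $\alpha_g$ with $b_g(\alpha_g)>\theta$. By the Cauchy–Schwarz inequality,

$$\|b\|^2=\langle a',b\rangle\le\theta\,\mathbb E_g\|a'_g\|_1+\mathbb E_g\big[\mathbf 1_{\mathcal U}(g)\|b_g\|_2\big]\le\theta\,\mathbb E_g\|a'_g\|_1+\sqrt{\Pr(\mathcal U)}.$$

Thus (8) is at most $2\sqrt{\Pr(\mathcal U)}$. It remains to show that $\Pr(\mathcal U)\le\theta^2$.

Choose $r$ with $s\le\theta^6/128$, and then $J$ with $(64d^2/\theta^4)^2/J\le\theta^2/4$. Put

$$\mathcal B_g=\{\alpha:|b_g(\alpha)|\ge\theta/(4d)\}.$$

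Call $e=(g,y)$ *good* if $\|b_g\|_2^2\le4/\theta^2$ and $\pi_e$ is injective on $\mathcal B_g$. By Markov's inequality, the first condition fails with probability at most $\theta^2/4$. When it holds, $|\mathcal B_g|\le64d^2/\theta^4$, so by G3 the second fails with probability at most $\theta^2/4$.

The vector $\pi_eb_g$ depends only on $y$. Let $\mathcal L_y$ be the set of right labels at which it is at least $\theta/2$.

On a good edge, each fiber contains at most one element of $\mathcal B_g$, and its entries outside $\mathcal B_g$ sum to at most $\theta/4$ in absolute value. Every element of $\mathcal L_y$ therefore has a preimage with $b_g(\alpha)\ge\theta/4$, which gives $|\mathcal L_y|\le64/\theta^4$. If moreover $g\in\mathcal U$, then $\pi_e(\alpha_g)\in\mathcal L_y$.

Label each $g\in\mathcal U$ by $\alpha_g$, each $y$ with $\mathcal L_y\ne\emptyset$ by a uniform element of $\mathcal L_y$, and all other questions arbitrarily. Then G2 gives

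$$\left(\Pr(\mathcal U)-\frac{\theta^2}2\right)\frac{\theta^4}{64}\le s\le\frac{\theta^6}{128}.$$

Hence $\Pr(\mathcal U)\le\theta^2$ and $\Phi(\nu)\le2\theta=\delta$. ■
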